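\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks[1]

\title[Admissible prediction with spatially varying exposure]
{An integral test for admissible prediction of nonhomogeneous Poisson processes with spatially varying exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Bayesian prediction and estimation for a nonhomogeneous Poisson process when the exposure of the future sample varies in space, as it does when a forecast is wanted only on a window.
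The priors are improper kernel mixtures based on the gamma process.
With constant exposure, their Bayes rules are known to be admissible under the Kullback--Leibler loss exactly when a mass parameter is at most one, whatever the kernel.
For general exposures we prove that the rules are admissible if and only if an explicit integral diverges, and we construct dominating rules when it converges.
The critical mass depends on the kernel and on the way the exposure vanishes, and it can take any value from one to infinity.
The test applies as soon as the parameter space contains small perturbations of the kernel mixtures.
On the mixture model itself, with the von Mises kernel, the critical mass is one for every exposure.
Thus a forecast for a window can be admissible over all intensities and inadmissible over the model that generated it.
\end{abstract}

\maketitle

\section{Prediction with constant exposures or finitely many cells}

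Suppose that we observe a Poisson process $\xx\sim\Po(s\lambda)$ on a region $U\subset\mathbb{R}^d$ and wish to predict an independent process $\yy\sim\Po(t\lambda)$.
The intensity $\lambda$ is unknown, and the exposures $s$ and $t$ are known.
Predictive densities and estimators are compared by their Kullback--Leibler risks.
A rule is admissible on a parameter space $\Lambda$ if no other rule has a risk that is nowhere larger on $\Lambda$ and somewhere smaller.

\citet{K21} introduced a class of improper priors for this problem.
Let $k(y,v)\geq0$ be a kernel with $\int_U k(y,v)\dd y=1$, and let $\alpha$ be a finite measure on $U$ with total mass $|\alpha|$.
Put $\lambda(y)=k(y,\mu):=\int k(y,v)\mu(\dd v)$ and $\mu=w\bmu$, where $w>0$ and $\bmu$ is a probability measure.
The prior is
\begin{equation}\label{prior}
\pi_{\alpha,\gamma}(\dd\mu)=p^{\mathrm{Di}}_\alpha(\dd\bmu)\,w^{a-1}\dd w,
\qquad a:=|\alpha|-\gamma>0,
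\end{equation}
where $p^{\mathrm{Di}}_\alpha$ is the law of the Dirichlet process.
For $\gamma=0$ it is a limit of the gamma process priors of \citet{LW89}, and for $\gamma>0$ it is a shrinkage prior.
The following theorem extends the finite-dimensional results of \citet{GY88} and \citet{K04}.

\begin{theorem}[\citealp{K21}]\label{thm:K21}
Let $s$ and $t$ be positive constants, and let $\Lambda$ be any cone of positive intensities that carries the prior.
The Bayesian predictive density and the Bayes estimator based on $\pi_{\alpha,\gamma}$ are admissible if $a\leq1$.
If $a>1$, then under a regularity condition they are dominated by those based on $\pi_{\alpha,|\alpha|-1}$.
\end{theorem}

For finitely many cells, the same threshold governs domination when the exposures are unequal.

\begin{theorem}[\citealp{K15}]\label{thm:K15}
Let $x_i\sim\Po(s_i\lambda_i)$ and $y_i\sim\Po(t_i\lambda_i)$ $(i=1,\ldots,n)$ be independent, where $s_i,t_i>0$.
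Let $\alpha_i>0$ and $|\alpha|=\sum_i\alpha_i>1$.
The Bayesian predictive density based on $\prod_i\lambda_i^{\alpha_i-1}$ is dominated by that based on
$(\sum_i\lambda_i/\rho_i)^{1-|\alpha|}\prod_i\lambda_i^{\alpha_i-1}$, where $\rho_i=1/s_i-1/(s_i+t_i)$.
\end{theorem}

\citet{LK22} give further sufficient conditions for domination in the setting of Theorem~\ref{thm:K15}.
\citet{K21} suggests that Theorem~\ref{thm:K15} could be extended to infinite dimensions.
These results make the threshold $a=1$ look like a property of the prior alone.

We ask whether it also depends on \emph{where} the forecast is made.
We let $t$ be a function that may decay or vanish in parts of $U$, and we seek the exact condition on $(k,\alpha,\gamma,s,t)$ for admissibility.
We have not found this question in the literature.
The nearest precedent is \citet{MS87}, who showed that admissibility can depend on the weights of a quadratic loss for countably many normal means.

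For $\gamma=0$, and with all positive intensities as the parameter space, the answer is that the Bayes rules are admissible if and only if
\begin{equation}\label{test0}
\int_0^\infty\exp\biggl\{\int_U\log\biggl(\int_U\frac{k(y,v)}{1+u\,t(y)}\dd y\biggr)\alpha(\dd v)\biggr\}\dd u=\infty .
\end{equation}
When $t$ is constant, this is the condition $|\alpha|\leq1$.
When $k$ is bounded away from zero and $t$ has a single zero of order $p$, it is $|\alpha|\leq\max(1,p/d)$.
So the conclusion of Theorem~\ref{thm:K15} can fail in infinite dimensions even if $t$ is positive almost everywhere.

Section 2 states the test for all $0\leq\gamma<|\alpha|$, constructs the dominating rules, and shows that the answer changes when the parameter space is the kernel mixture model.
Section 3 evaluates the test in examples, and Section 4 discusses what remains open.
All proofs are in the appendices.

\section{Admissibility with spatially varying exposure}

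\subsection{Bayes rules and their risks}

Throughout, $\pi=\pi_{\alpha,\gamma}$ with $0\leq\gamma<|\alpha|$, and $\pi$ also denotes the induced prior on $\lambda$.
All functions are measurable.
We make two assumptions.
\begin{enumerate}
\item[(A1)] The functions $s$ and $t$ are bounded, $\inf s>0$, $t\geq0$, and $t$ is not almost everywhere zero. We put $T:=\sup(t/s)$.
\item[(A2)] The kernel is bounded, $\iint\log(1+\|y\|)k(y,v)\dd y\,\alpha(\dd v)<\infty$, and $\pi$-almost every $\lambda$ is positive almost everywhere.
\end{enumerate}

A sample $\xx=\{x_1,\ldots,x_N\}$ is a finite configuration of points in $U$.
We write $\xx+y$ and $\xx-x_i$ for the addition and removal of a point.
For functions on $U$, put $h^{\xx}:=\prod_ih(x_i)$ and $\ip{h}{\lambda}:=\int_Uh\lambda\,\dd y$.
With respect to the measure $\dd\xx=\sum_N\dd x_1\cdots\dd x_N/N!$, the process $\Po(\lambda)$ has density $p_\lambda(\xx)=\lambda^{\xx}e^{-\ip{1}{\lambda}}$.

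Define
\[
m(\xx):=\int\lambda^{\xx}e^{-\ip{s}{\lambda}}\pi(\dd\lambda),
\qquad
Z(h):=\int e^{-\ip{h}{\lambda}}\pi(\dd\lambda).
\]
By (A1) and (A2), $m$ is finite everywhere and positive almost everywhere.
The posterior is $\pi(\dd\lambda\mid\xx)=\lambda^{\xx}e^{-\ip{s}{\lambda}}\pi(\dd\lambda)/m(\xx)$.
The Bayes estimator and the Bayesian predictive density are
\[
\hl_{\xx}(y)=\frac{m(\xx+y)}{m(\xx)},
\qquad
p_\pi(\yy\mid\xx)=\int p_{t\lambda}(\yy)\,\pi(\dd\lambda\mid\xx).
\]
Let $h$ be bounded away from zero and infinity, let $c>0$, and let $F\geq0$.
Integration over $w$ in \eqref{prior} gives $0<Z(h)<\infty$ and
\begin{gather}
\int F(\ip{h}{\lambda})\pi(\dd\lambda)=\frac{Z(h)}{\Gamma(a)}\int_0^\infty F(z)z^{a-1}\dd z,
\qquad Z(ch)=c^{-a}Z(h),\label{hom}\\
\ip{s}{\hl_{\xx}}=N+a.\label{mass}
\end{gather}

For nonnegative functions on a common measure space, let
\[
D(p,q):=\int\Bigl(q-p+p\log\frac pq\Bigr).
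\]
The risks of a predictive density $q$ and of an estimator $\lambda'$ are
\[
R(\lambda,q):=\E_\lambda D\bigl(p_{t\lambda},q(\cdot\mid\xx)\bigr),
\qquad
R(\lambda,\lambda'):=\E_\lambda D(t\lambda,t\lambda'_{\xx}).
\]
Since $D(t\lambda,t\lambda')=D(p_{t\lambda},p_{t\lambda'})$, the second is the risk of the plug-in density.

\subsection{The integral test}

A parameter space is a set $\Lambda$ of integrable, almost everywhere positive functions that contains $\pi$-almost every $\lambda$.
We call it \emph{thick} if there is $\varepsilon\in(0,1)$ such that, for $\pi$-almost every $\lambda$, it contains $\chi\lambda$ for all functions $\chi$ with $1-\varepsilon\leq\chi\leq1$.
The set of all positive intensities is thick.
So is an arbitrarily small multiplicative neighborhood of the kernel mixture model.

Put
\begin{equation}\label{defJ}
\sigma_u:=\frac{s^2}{s+ut},\qquad V(u):=Z(\sigma_u),\qquad J:=\int_0^\infty\frac{V(0)}{V(u)}\dd u .
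\end{equation}
Thus $V(u)$ is the marginal weight of the empty sample when the exposure is reduced from $s$ to $\sigma_u$.
The reciprocal of $\sigma_u$ is linear in $u$, as with the harmonic time of \citet{K15}.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be thick. The following are equivalent.
\begin{enumerate}
\item The Bayesian predictive density $p_\pi$ is admissible on $\Lambda$.
\item The Bayes estimator $\hl$ is admissible on $\Lambda$.
\item $J=\infty$.
\end{enumerate}
\end{theorem}

The function $V$ is explicit.
With $\kappa_u(v):=\int\sigma_u(y)k(y,v)\dd y$, we show in the proof of Lemma~\ref{lem:coupling} that
\begin{equation}\label{Vformula}
\frac{V(u)}{\Gamma(|\alpha|)}=
\begin{cases}
\displaystyle\exp\Bigl\{-\int\log\kappa_u\,\dd\alpha\Bigr\}&(\gamma=0),\\[3mm]
\displaystyle\frac1{\Gamma(\gamma)}\int_0^\infty r^{\gamma-1}\exp\Bigl\{-\int\log(r+\kappa_u)\,\dd\alpha\Bigr\}\dd r&(\gamma>0).
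\end{cases}
\end{equation}
Write $\asymp$ for equality up to factors bounded away from zero and infinity.
Since $\sigma_u\asymp1/(1+ut)$, it follows from \eqref{hom} and the monotonicity of $Z$ that the test does not depend on $s$, and depends on $t$ only up to such factors.
For $\gamma=0$ it is \eqref{test0}.

Admissibility comes from priors that leave the kernel mixture model.
For a function $0\leq\phi<1$, let $\Pi_\phi$ be the image of $e^{-\ip{s\phi}{\lambda}}\pi(\dd\lambda)$ under $\lambda\mapsto(1-\phi)\lambda$.
Its total mass is $Z(s\phi)$, and
\begin{equation}\label{thin}
e^{-\ip{s\phi}{\lambda}}\,p_{s(1-\phi)\lambda}(\xx)=(1-\phi)^{\xx}\,p_{s\lambda}(\xx).
\end{equation}
Hence its posterior is the image of $\pi(\dd\lambda\mid\xx)$ under the same map.
If $t\phi=0$ and $Z(s\phi)<\infty$, the rules based on the improper prior $\pi$ are therefore also Bayes rules for the finite prior $\Pi_\phi$.
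In general we can only make $t\phi$ small, and we mix several such priors.

\begin{lemma}\label{lem:blyth}
The risks of $p_\pi$ and $\hl$ are finite at $\pi$-almost every $\lambda$.
Moreover, let $\phi_2\geq\phi_3\geq\cdots$ be functions such that, for every $j$,
\[
0<\inf\phi_j\leq\sup\phi_j<1,\qquad t\phi_j\leq2^{-j}s,\qquad(1-\phi_j)\lambda\in\Lambda\ \text{ for $\pi$-almost every }\lambda .
\]
If $\sum_j2^j/Z(s\phi_j)=\infty$, then $p_\pi$ and $\hl$ are admissible on $\Lambda$.
\end{lemma}

We prove Lemma~\ref{lem:blyth} in Appendix B.
For Theorem~\ref{thm:main} we take $\phi_j=\varepsilon s/(s+2^jt)$, and thickness is needed only for the corresponding multipliers $1-\phi_j$.
These are as smooth as $s$ and $t$, so the result does not rest on irregular intensities.

\subsection{Shrinkage rules dominating the Bayes rules}

Suppose that $J<\infty$.
The improvement is built from a random curve of intensities that increases from zero.
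The first step is a monotone coupling.

\begin{lemma}\label{lem:coupling}
There are random finite measures $\mu_u$ $(u>0)$ on one probability space such that $\mu_u$ is nondecreasing in $u$, $\mu_u/u$ is nonincreasing in $u$, and $k(\cdot,\mu_u)$ has the law $e^{-\ip{\sigma_u}{\lambda}}\pi(\dd\lambda)/V(u)$.
\end{lemma}

For $\gamma=0$ the coupling is $\mu_u(\dd v)=\xi(\dd v)/\kappa_u(v)$, where $\xi$ is a gamma process with base measure $\alpha$.
Put
\[
g_u:=\frac{ut}{s+ut},\qquad\ell_u(y):=g_u(y)\,k(y,\mu_u),
\]
and let $\dot\ell_u(y):=\limsup_{n\to\infty}n\{\ell_{u+1/n}(y)-\ell_u(y)\}$.
With $\E$ denoting expectation over the coupling, define
\[
\theta(\xx,y):=\int_0^\infty\E\bigl[\dot\ell_u(y)\,\ell_u^{\xx}\,e^{-\ip{s}{\ell_u}}\bigr]\dd u,
\qquad
f(\xx):=\int_0^\infty\frac{g_u^{\xx}}{V(u)}\dd u .
\]
The function $f$ is finite, and $m(\emptyset)f(\emptyset)=J$.
It is positive exactly when $t$ is positive at all points of $\xx$.

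\begin{lemma}\label{lem:flow}
If $J<\infty$, then for all $\xx$ and $y$,
\begin{gather}
0\leq s(y)\theta(\xx,y)\leq2\,t(y)\,m(\xx+y)\{f(\xx)-f(\xx+y)\},\label{flowbound}\\
\int s(y)\theta(\xx,y)\dd y-\sum_{i=1}^N\theta(\xx-x_i,x_i)=1\{\xx=\emptyset\}.\label{flowdiv}
\end{gather}
\end{lemma}

Equation \eqref{flowdiv} says that $\theta$ is a unit flow out of the empty configuration.
Its use is suggested by the flow criterion for transience \citep{L83} and by the connection between admissibility and recurrence \citep{B71,J84,E92}.
In the setting of Theorem~\ref{thm:K15}, the occupation measure of the curve $\ell_u$ is proportional to the shrinkage prior given there, with $\rho_i$ replaced by $t_i/s_i^2$.

Define
\begin{equation}\label{defb}
b(\xx,y):=\frac{s(y)\,\theta(\xx,y)}{2\,t(y)\,m(\xx+y)\,f(\xx)},
\qquad
\tl_{\xx}(y):=\{1-b(\xx,y)\}\,\hl_{\xx}(y),
\end{equation}
with $b=0$ when the denominator vanishes.
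By \eqref{flowbound}, $0\leq b<1$.

To pass to prediction, we use the representation of predictive risk as cumulative estimation risk \citep{K15,K21}.
We need a version for estimators that are not Bayes.
For $0\leq\tau\leq1$, put $s_\tau:=s+\tau t$ and let $\zz_\tau\sim\Po(s_\tau\lambda)$.
A subscript $\tau$ on $m$, $\hl$, $b$, $V$ or $J$ means that $s$ is replaced by $s_\tau$.

\begin{lemma}\label{lem:cumul}
Let $\psi_\tau(\zz,y)$ be jointly measurable and bounded below.
There is a predictive density $q$ with the following property.
For every integrable $\lambda\geq0$ such that $\sup_\tau\E_\lambda\int t\lambda\,|\psi_\tau(\zz_\tau,y)|\dd y<\infty$,
\[
R(\lambda,\hl e^{-\psi_0})=R(\lambda,\hl)-G_0(\lambda),
\qquad
R(\lambda,q)\leq R(\lambda,p_\pi)-\int_0^1G_\tau(\lambda)\dd\tau,
\]
where
\[
G_\tau(\lambda):=\E_\lambda\int t(y)\Bigl[\hl_{\tau,\zz_\tau}(y)\bigl\{1-e^{-\psi_\tau(\zz_\tau,y)}\bigr\}-\lambda(y)\psi_\tau(\zz_\tau,y)\Bigr]\dd y .
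\]
\end{lemma}

The density $q$ describes the points added during $0\leq\tau\leq1$ by a birth process that starts at $\xx$ and, in state $\zz$, has birth intensity $t\,\hl_{\tau,\zz}\,e^{-\psi_\tau(\zz,\cdot)}$.
Let $\widetilde p$ be this density for $\psi_\tau=-\log(1-b_\tau)$.

\begin{theorem}\label{thm:dom}
If $J<\infty$, then for every integrable $\lambda\geq0$,
\[
R(\lambda,\tl)\leq R(\lambda,\hl)-\frac{e^{-\ip{s}{\lambda}}}{2J},
\qquad
R(\lambda,\widetilde p)\leq R(\lambda,p_\pi)-\frac{e^{-\ip{s+t}{\lambda}}}{2(1+T)^{2a}J}.
\]
In particular, $\hl$ and $p_\pi$ are inadmissible on every parameter space.
\end{theorem}

\subsection{Admissibility within the kernel mixture model}

Theorem~\ref{thm:K21} holds on every cone that carries the prior.
For varying exposure, the thickness assumption in Theorem~\ref{thm:main} cannot be dropped.
Let $\Lambda_k$ be the set of all $k(\cdot,\mu)$ with $\mu$ a nonzero finite measure.

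\begin{theorem}\label{thm:model}
Let $U$ be the circle $[0,2\pi)$ and let $k(y,v)=K(y-v)$, where $K$ is positive, is $2\pi$-periodic, and extends to an entire function.
For all $s$ and $t$ satisfying \textup{(A1)}, each of $p_\pi$ and $\hl$ is admissible on $\Lambda_k$ if and only if $a\leq1$.
\end{theorem}

The von Mises kernel is of this form.
The reason for the theorem is that, within such a model, the total intensity can be recovered accurately from any window with little amplification.

\begin{lemma}\label{lem:approx}
Let $k$ be as in Theorem~\ref{thm:model}, let $B\subset U$ have positive measure, and let $\eta,\delta>0$.
There are a constant $C$ and linear maps $\Phi_n:L^1(U)\to L^\infty(U)$ $(n\geq0)$ such that $\Phi_nh$ vanishes outside $B$ and
\[
\|\Phi_nh\|_\infty\leq C(n+1)^\eta\|h\|_1,
\qquad
|\ip{\Phi_nh-h}{\lambda}|\leq\frac{\delta\,\|h\|_1\|\lambda\|_1}{n+1}\quad(\lambda\in\Lambda_k).
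\]
\end{lemma}

For $a>1$, the dominating estimator multiplies $\hl_{\xx}$ by $\exp(-c_N\Phi_Ns/t)$ on a set $B$ where $t$ is bounded away from zero.
The constants $c_n$ are specified in Appendix A.

\section{Evaluation of the integral test}

In this section the parameter space is thick unless stated otherwise.

\medskip\noindent
Example 1 (kernels bounded away from zero).
Let $U$ be bounded and $\inf k>0$.
Then $\ip{\sigma_u}{\lambda}\asymp w\int_U(1+ut)^{-1}\dd y$ under the prior.
By \eqref{hom}, the Bayes rules are admissible if and only if
\[
\int_0^\infty\biggl(\int_U\frac{\dd y}{1+u\,t(y)}\biggr)^{a}\dd u=\infty .
\]
If $t$ vanishes on a set of positive measure, this holds for every $a$.
If $t(y)\asymp\|y-y_0\|^p$ for an interior point $y_0$, then for large $u$ the inner integral has order $u^{-1}$, $u^{-1}\log u$ or $u^{-d/p}$, according as $p<d$, $p=d$ or $p>d$.
The condition is then
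\[
a\leq\max(1,p/d).
\]

The numerical example of \citet{K21} has the von Mises kernel on the circle and $|\alpha|=2\pi$.
Take its prior with $\gamma=0$, and let $t(y)=(1+\cos y)^n$.
The Bayes rules are inadmissible for $n=0,1,2,3$ and admissible for $n\geq4$.
They are also admissible when $t$ is the indicator of an arc shorter than $2\pi$.
By Theorem~\ref{thm:model}, they are inadmissible on $\Lambda_k$ in all of these cases.
\qed

\medskip\noindent
Example 2 (windows).
Let $t\asymp1_B$ and let $k$ be general.
Put $\rho(v):=\int_{U\setminus B}k(y,v)\dd y$ and $B_0:=\{v:\rho(v)=0\}$.
Thus $B_0$ consists of the locations whose kernel lies entirely in the window.
Assume that $\int_{U\setminus B_0}|\log\rho|\,\dd\alpha<\infty$.
For $u\geq1$ and $r\geq0$, we have $\kappa_u\asymp\rho+1/u$ and $\rho(1+r)\leq r+\rho+1/u\leq2(1+r)$.
Hence
\[
\exp\Bigl\{-\int\log(r+\kappa_u)\dd\alpha\Bigr\}\asymp(r+1/u)^{-\alpha(B_0)}(1+r)^{\alpha(B_0)-|\alpha|}.
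\]
By \eqref{Vformula}, as $u\to\infty$, $V(u)\asymp u^{\alpha(B_0)-\gamma}$ if $\alpha(B_0)>\gamma$, and $V(u)=O(\log u)$ otherwise.
The Bayes rules are therefore admissible if and only if
\[
\alpha(B_0)-\gamma\leq1 .
\]
For a uniform kernel of half-width $h$ on the circle and an arc $B$ shorter than $2\pi$, the set $B_0$ is the arc shortened by $h$ at each end.

The finite-dimensional model arises when $U$ is a union of cells, $k(\cdot,v)$ is uniform on the cell containing $v$, and $s$ and $t$ are constant on cells.
The multipliers $1-\phi_j$ are then constant on cells, so the test applies on the model itself.
It reads $\sum_{i:t_i>0}\alpha_i-\gamma\leq1$.
In contrast to Example 1, positive exposures never move the threshold here.
\qed

\medskip\noindent
Example 3 (the Gaussian kernel).
Let $U=\mathbb{R}$ and let $k(\cdot,v)$ be the $\mathrm{N}(v,1)$ density.
Let $\alpha$ have a density and a finite second moment, and take $\gamma=0$, $s=1$ and $t(y)=e^{-py^2/2}$ with $p>0$.
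Then the Bayes rules are admissible if and only if $|\alpha|\leq\max(1,p)$.

To see this, let $0<\vartheta<\min(1,1/p)$.
The bound $(1+ut)^{-1}\leq(ut)^{-\vartheta}$ gives $\kappa_u(v)\leq u^{-\vartheta}e^{C(1+v^2)}$, so $1/V(u)=O(u^{-\vartheta|\alpha|})$.
Thus $J<\infty$ if $|\alpha|>\max(1,p)$.
If $|\alpha|\leq1$, then $J=\infty$ because $\kappa_u\geq1/(1+u)$.
Finally, let $|\alpha|\leq p$, and put $y_u=(2p^{-1}\log u)^{1/2}$ for $u\geq1$.
Since $\sigma_u(y)\geq1/2$ for $|y|\geq y_u$, we have $\kappa_u(v)\geq c(1+y_u)^{-1}e^{-(y_u-|v|)^2/2}$.
Hence
\[
1/V(u)\geq c'\,u^{-|\alpha|/p}(1+y_u)^{-|\alpha|}\exp\Bigl\{y_u\int|v|\,\alpha(\dd v)\Bigr\},
\]
which exceeds $1/u$ for large $u$.
\qed

\section{Discussion and Conclusion}

For the priors $\pi_{\alpha,\gamma}$ with $\gamma\geq0$, one integral decides admissibility on thick parameter spaces, for both prediction and estimation.
Constant exposure conceals two features of the problem: admissibility depends on the kernel, and it depends on whether the kernel mixture model is taken to be exactly true.
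For a von Mises mixture with $a>1$, a forecast for an arc can be improved throughout the model.
Yet every such improvement increases the risk at some intensity in each multiplicative neighborhood of the model.

Three questions are not settled here.
First, we have not shown that the dominating rules are Bayes or admissible, and an explicit dominating prior would be useful.
Second, for $\gamma<0$ the proof that $J=\infty$ implies admissibility is unchanged, but the proof of Lemma~\ref{lem:coupling}, on which the converse rests, does not apply.
Third, the threshold on $\Lambda_k$ is unknown for general kernels of finite smoothness, for which Lemma~\ref{lem:approx} is not available.

\appendix

\section{Proofs of Theorems and Lemmas}

We use the Mecke formula \citep[Theorem 4.1]{LP17}.
If $\xx$ is a Poisson process with intensity measure $\nu$ and $F\geq0$, then
\begin{equation}\label{mecke}
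\E\sum_iF(\xx-x_i,x_i)=\E\int F(\xx,y)\,\nu(\dd y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:coupling} and of \eqref{Vformula}]
Let $\xi$ be the gamma process with $\E e^{-\int h\,\dd\xi}=e^{-\int\log(1+h)\dd\alpha}$ for $h\geq0$.
For a constant $c>0$, the measure $e^{-cw}\pi_{\alpha,0}(\dd\mu)$ is $\Gamma(|\alpha|)c^{-|\alpha|}$ times the law of $\xi/c$.
Let $h$ be bounded away from zero and infinity.
Taking $c=\inf h$ gives
\[
\int e^{-\int h\,\dd\mu}\,\pi_{\alpha,0}(\dd\mu)=\Gamma(|\alpha|)\,e^{-\int\log h\,\dd\alpha}.
\]
Replace $h$ by $h+h'$, with $h'\geq0$ bounded, and compare Laplace functionals.
This yields
\begin{equation}\label{tilt}
e^{-\int h\,\dd\mu}\,\pi_{\alpha,0}(\dd\mu)=\Gamma(|\alpha|)\,e^{-\int\log h\,\dd\alpha}\;\mathrm{P}(\xi/h\in\dd\mu),
\end{equation}
a form of the multiplicative quasi-invariance studied by \citet{TVY01}.
Note that $\ip{\sigma_u}{k(\cdot,\mu)}=\int\kappa_u\dd\mu$, that $\kappa_u$ is nonincreasing in $u$, and that $u\kappa_u$ is nondecreasing.
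For $\gamma=0$, both claims follow with $\mu_u=\xi/\kappa_u$.

Let $\gamma>0$.
For $h$ as above, let $Q_h$ be the quantile function of the probability density on $(0,\infty)$ proportional to $r^{\gamma-1}e^{-\int\log(r+h)\dd\alpha}$.
This function of $r$ is integrable because $0<\gamma<|\alpha|$.
If $h\leq h'$, the ratio of the density for $h'$ to that for $h$ is proportional to $\exp\int\log\{(r+h)/(r+h')\}\dd\alpha$, which is nondecreasing in $r$.
Hence $Q_h\leq Q_{h'}$.
A change of scale shows that $Q_{ch}=cQ_h$.

Let $\zeta$ be uniform on $(0,1)$ and independent of $\xi$, and put
\[
r_u:=Q_{\kappa_u}(\zeta),\qquad\mu_u:=\xi/(r_u+\kappa_u).
\]
Then $r_u$ is nonincreasing and $ur_u=Q_{u\kappa_u}(\zeta)$ is nondecreasing.
This gives the two monotonicity properties.
Finally,
\[
\pi_{\alpha,\gamma}(\dd\mu)=w^{-\gamma}\pi_{\alpha,0}(\dd\mu),
\qquad
w^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty r^{\gamma-1}e^{-rw}\dd r .
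\]
Applying \eqref{tilt} with $h=r+\kappa_u$ gives \eqref{Vformula} and the required law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Since $sg_u+\sigma_u=s$, Lemma~\ref{lem:coupling} gives
\begin{equation}\label{key}
\E\bigl[\ell_u^{\xx}e^{-\ip{s}{\ell_u}}\bigr]=\frac{g_u^{\xx}\,m(\xx)}{V(u)} .
\end{equation}
The function $g_u$ is nondecreasing in $u$, and $g_u/u$ is nonincreasing.
So $\ell_u(y)$ is nondecreasing and $\ell_u(y)/u^2$ is nonincreasing.
It follows that $u\mapsto\ell_u(y)$ is locally Lipschitz on $(0,\infty)$, and that $0\leq\dot\ell_u\leq2\ell_u/u$.
By \eqref{key} at $\xx+y$,
\[
0\leq\theta(\xx,y)\leq2\,m(\xx+y)\int_0^\infty\frac{g_u(y)}u\,\frac{g_u^{\xx}}{V(u)}\dd u .
\]
The identity $g_u/u=(t/s)(1-g_u)$ now gives \eqref{flowbound}.
Since $\int m(\xx+y)\dd y<\infty$, both terms on the left of \eqref{flowdiv} are finite.

By Tonelli's theorem, $\ip{s}{\ell_u}$ is locally absolutely continuous with derivative $\ip{s}{\dot\ell_u}$.
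Thus, for almost every $u$,
\[
-\frac{\dd}{\dd u}\bigl\{\ell_u^{\xx}e^{-\ip{s}{\ell_u}}\bigr\}
=\Bigl\{\ip{s}{\dot\ell_u}\,\ell_u^{\xx}-\sum_i\dot\ell_u(x_i)\,\ell_u^{\xx-x_i}\Bigr\}e^{-\ip{s}{\ell_u}} .
\]
Integrate over $[u_0,u_1]$, take expectations, and let $u_0\downarrow0$ and $u_1\uparrow\infty$.
By monotone convergence in each term, the right side tends to the left side of \eqref{flowdiv}.
By \eqref{key}, the left side is
\[
m(\xx)\bigl\{g_{u_0}^{\xx}/V(u_0)-g_{u_1}^{\xx}/V(u_1)\bigr\}.
\]
Here $g_{u_0}\to0$ and $V(u_0)\to V(0)=m(\emptyset)$.
Also $V(u_1)\to\infty$, because $V$ is nondecreasing and $J<\infty$.
The limit is therefore $1\{\xx=\emptyset\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cumul}]
By \eqref{mass}, $\ip{t}{\hl_{\tau,\zz}}\leq T(n+a)$ when $\zz$ has $n$ points.
Hence both terms in $G_\tau$ are integrable, uniformly in $\tau$.
The identity for estimators follows from the definition of $D$.
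The same bound shows that the birth process described after the lemma has total rate at most linear in $n$, so it does not explode.

Given births $(\tau_j,y_j)$, $j=1,\ldots,M$, put $\zz_\tau=\xx+\{y_j:\tau_j\leq\tau\}$.
As a configuration in $[0,1]\times U$, the births have density
\[
\prod_{j=1}^M\Bigl\{t(y_j)\,\hl_{\tau_j,\zz_{\tau_j-}}(y_j)\,e^{-\psi_{\tau_j}(\zz_{\tau_j-},y_j)}\Bigr\}
\exp\Bigl\{-\int_0^1\ip{t}{\hl_{\tau,\zz_\tau}e^{-\psi_\tau(\zz_\tau,\cdot)}}\dd\tau\Bigr\}.
\]
Its integral over $(\tau_1,\ldots,\tau_M)\in[0,1]^M$ is $q(\yy\mid\xx)$.
We have $\hl_{\tau,\zz}(y)=m_\tau(\zz+y)/m_\tau(\zz)$ and $\partial_\tau\log m_\tau(\zz)=-\ip{t}{\hl_{\tau,\zz}}$.
So when $\psi=0$ the displayed density telescopes to $t^{\yy}m_1(\xx+\yy)/m_0(\xx)=p_\pi(\yy\mid\xx)$.
For general $\psi$ it equals $p_\pi(\yy\mid\xx)e^S$, where
\[
S=\int_0^1\ip{t}{\hl_{\tau,\zz_\tau}\{1-e^{-\psi_\tau(\zz_\tau,\cdot)}\}}\dd\tau-\sum_{j=1}^M\psi_{\tau_j}(\zz_{\tau_j-},y_j).
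\]

Now let $\xx$ and $\yy$ have their true distributions, and attach independent uniform times $\tau_j$ to the points of $\yy$.
Then $\{(\tau_j,y_j)\}$ is a Poisson process with intensity $t\lambda\,\dd\tau\,\dd y$, and $\zz_\tau\sim\Po(s_\tau\lambda)$.
By \eqref{mecke}, $S$ is integrable with mean $\int_0^1G_\tau(\lambda)\dd\tau$.
Jensen's inequality gives
\[
\log\frac{q(\yy\mid\xx)}{p_\pi(\yy\mid\xx)}=\log\E[e^S\mid\xx,\yy]\geq\E[S\mid\xx,\yy],
\]
and the risk inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
Put $\psi=-\log(1-b)\geq0$.
We claim that, whenever $m(\xx)>0$,
\begin{equation}\label{pointwise}
\int t(y)\hl_{\xx}(y)b(\xx,y)\dd y-\sum_i\frac{t(x_i)}{s(x_i)}\psi(\xx-x_i,x_i)\geq\frac{1\{\xx=\emptyset\}}{2J}.
\end{equation}
Suppose first that $f(\xx)=0$.
Then $\xx\neq\emptyset$ and $b(\xx,\cdot)=0$.
For each $i$, either $t(x_i)=0$ or $f(\xx-x_i)=0$.
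So both sides vanish.

Suppose next that $f(\xx)>0$.
By \eqref{flowbound}, $\theta(\xx,y)=0$ whenever $t(y)m(\xx+y)=0$.
Hence the first term of \eqref{pointwise} equals
\[
\frac1{2m(\xx)f(\xx)}\int s(y)\theta(\xx,y)\dd y .
\]
Put $b_i=b(\xx-x_i,x_i)$.
By \eqref{flowbound}, $1-b_i\geq f(\xx)/f(\xx-x_i)$.
Since $-\log(1-b_i)\leq b_i/(1-b_i)$,
\[
\frac{t(x_i)}{s(x_i)}\psi(\xx-x_i,x_i)
\leq\frac{t(x_i)}{s(x_i)}\,b_i\,\frac{f(\xx-x_i)}{f(\xx)}
=\frac{\theta(\xx-x_i,x_i)}{2m(\xx)f(\xx)} .
\]
Now \eqref{pointwise} follows from \eqref{flowdiv} and $m(\emptyset)f(\emptyset)=J$.

By \eqref{mecke}, the sum in \eqref{pointwise} has mean $\E_\lambda\int t\lambda\,\psi(\xx,y)\dd y$.
By \eqref{pointwise} and \eqref{mass}, this mean is at most $T(\ip{s}{\lambda}+a)$.

Apply the same argument with $s_\tau$ in place of $s$.
We use the same $\xi$ and $\zeta$ in Lemma~\ref{lem:coupling} for all $\tau$, so that $\psi_\tau$ is jointly measurable.
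Then the hypotheses of Lemma~\ref{lem:cumul} hold, and
\[
G_\tau(\lambda)\geq e^{-\ip{s_\tau}{\lambda}}/(2J_\tau).
\]
It remains to bound $J_\tau$, which also justifies this application.
We have $s_\tau^2/(s_\tau+ut)\leq(1+T)^2\sigma_u$, so $V_\tau(u)\geq(1+T)^{-2a}V(u)$ by \eqref{hom}.
Also $V_\tau(0)\leq V(0)$.
Hence $J_\tau\leq(1+T)^{2a}J<\infty$, and both inequalities follow.
By Lemma~\ref{lem:blyth}, every parameter space contains a point at which the two Bayes rules have finite risk, and there the improvement is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $J<\infty$, both rules are inadmissible by Theorem~\ref{thm:dom}.
Let $J=\infty$.
Since $V$ is nondecreasing, $\sum_{j\geq2}2^j/V(2^j)=\infty$.
Take $\varepsilon$ from the definition of thickness, and put $\phi_j=\varepsilon s/(s+2^jt)$.
These functions satisfy the conditions of Lemma~\ref{lem:blyth}, and $Z(s\phi_j)=\varepsilon^{-a}V(2^j)$.
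Hence both rules are admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We use the Tur\'an--Nazarov inequality \citep{N94}.
There is an absolute constant $C_0$ such that
$\|P\|_\infty\leq(C_0/|E|)^{2L}\sup_E|P|$
for every trigonometric polynomial $P$ of degree at most $L$ and every $E\subset[0,2\pi)$ with Lebesgue measure $|E|>0$.
For real $P$, the set $E=\{y\in B:P(y)^2\leq2|B|^{-1}\int_BP^2\}$ has measure at least $|B|/2$.
Hence there is $H>1$, depending only on $B$, such that
\[
\|P\|_\infty^2\leq H^L\int_BP^2\qquad(L\geq1).
\]
For $h\in L^1(U)$, let $P_h$ be the unique real trigonometric polynomial of degree at most $L$ such that $\int_BP_hP=\int_UhP$ for all $P$ of degree at most $L$.
It is linear in $h$.
Taking $P=P_h$ gives $\|P_h\|_\infty\leq H^L\|h\|_1$.

Let $K_L$ be the Fourier partial sum of $K$ of degree $L$.
Since $K$ is entire, $\|K-K_L\|_\infty=O(e^{-AL})$ for every $A>0$.
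The function $P_h1_B-h$ is orthogonal to $K_L(\cdot-v)$.
So for every $A>0$ there is $C_A$ such that, for all $v$ and $L\geq1$,
\[
\Bigl|\int(P_h1_B-h)(y)K(y-v)\dd y\Bigr|
\leq(2\pi H^L+1)\|h\|_1\|K-K_L\|_\infty\leq C_Ae^{-AL}\|h\|_1 .
\]
Take $A=(\log H)/\eta$, and choose an integer $L_0\geq1$ with $C_Ae^{-AL_0}\leq\delta$.
Define $\Phi_nh=P_h1_B$ with $L=L_0+\lceil A^{-1}\log(n+1)\rceil$.
The first bound holds with $C=H^{L_0+1}$.
The second follows on integrating over $v$ with respect to $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
If $a\leq1$, apply Lemma~\ref{lem:blyth} with the constants $\phi_j=2^{-j}/(1+T)$.
By \eqref{hom}, $2^j/Z(s\phi_j)$ is proportional to $2^{j(1-a)}$, so the series diverges.

Let $a>1$.
Fix $\beta\in(1,a)$, and put $\eta=(\beta-1)/2$ and $\epsilon=(a-\beta)/5$.
Choose $t_0>0$ such that $B=\{t\geq t_0\}$ has positive measure.
By Lemma~\ref{lem:approx} with $\delta$ small, the functions $\omega_{n,\tau}=\Phi_ns+\tau\Phi_nt$ satisfy
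\begin{equation}\label{omega}
\|\omega_{n,\tau}\|_\infty\leq C'(n+1)^\eta,
\qquad
|\ip{\omega_{n,\tau}-s_\tau}{\lambda}|\leq\frac{\epsilon\,\ip{s_\tau}{\lambda}}{n+a}
\end{equation}
for all $n\geq0$, $\tau\in[0,1]$ and $\lambda\in\Lambda_k$.
The second bound also applies to $\hl_{\tau,\zz}$, which is the kernel mixture of the posterior mean of $\mu$.

Put $c_n=c\,n!/\Gamma(n+1+\beta)$, so that $c_n\asymp c(n+1)^{-\beta}$ and $nc_{n-1}=(n+\beta)c_n$ for $n\geq1$.
When $\zz$ has $n$ points, let $\psi_\tau(\zz,\cdot)=c_n\omega_{n,\tau}/t$ on $B$, and let it be zero elsewhere.
By \eqref{mass} and \eqref{omega},
\[
\int t\,\hl_{\tau,\zz}\,\psi_\tau^2\,\dd y\leq c_n\cdot\frac{C'^2c_n(n+1)^{2\eta}(n+a)}{t_0\inf s}.
\]
Since $2\eta+1=\beta$, we can choose $c>0$ so small that this is at most $\epsilon c_n$ and $|\psi_\tau|\leq1$, for all $n$ and $\tau$.

Let $\lambda\in\Lambda_k$ and $W=\ip{s_\tau}{\lambda}$, and let $N\sim\Po(W)$ be the number of points of $\zz_\tau$.
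We have $1-e^{-\psi}\geq\psi-\psi^2$ for $|\psi|\leq1$.
Together with \eqref{mass} and \eqref{omega}, this gives
\[
G_\tau(\lambda)\geq\E\Bigl[c_N\Bigl\{N+a-2\epsilon-W\Bigl(1+\frac\epsilon{N+a}\Bigr)\Bigr\}\Bigr].
\]
Now use $\E[Wh(N)]=\E[Nh(N-1)]$ and $(n+\beta)/(n-1+a)\leq2$ for $n\geq1$.
We obtain
\[
\E\Bigl[Wc_N\Bigl(1+\frac\epsilon{N+a}\Bigr)\Bigr]\leq\E[c_N(N+\beta+2\epsilon)].
\]
Therefore $G_\tau(\lambda)\geq(a-\beta-4\epsilon)\,\E c_N=\epsilon\,\E c_N>0$ for all $\tau$.
By Lemma~\ref{lem:cumul} and the finiteness statement of Lemma~\ref{lem:blyth}, both rules are dominated on $\Lambda_k$.
\end{proof}

\section{Blyth's method with mixtures of the priors $\Pi_\phi$}

This appendix proves Lemma~\ref{lem:blyth}.
The use of squared weights with the Cauchy--Schwarz inequality follows \citet{BH82}.

We treat both problems at once.
For estimation, let $q_\lambda=t\lambda$ and identify an estimator $\lambda'$ with $q_{\xx}=t\lambda'_{\xx}$.
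For prediction, let $q_\lambda=p_{t\lambda}$ and $q_{\xx}=q(\cdot\mid\xx)$.
In both cases the loss is $D(q_\lambda,q_{\xx})$, and the rule under study is $q^0_{\xx}=\int q_\lambda\,\pi(\dd\lambda\mid\xx)$.
From $\log z\leq z-1$ we have
\begin{equation}\label{sandwich}
\int(\sqrt p-\sqrt q)^2\leq D(p,q)\leq\int\frac{(p-q)^2}q .
\end{equation}

\medskip\noindent\emph{The priors.}
Put $\chi_j=1-\phi_j$ and $Z_j=Z(s\phi_j)$.
Fix $l\geq2$, and for $2\leq j\leq l$ define
\[
\Sigma_l=\sum_{i=2}^l\frac{2^i}{Z_i},\qquad
e_j=\frac{2^j}{Z_j\Sigma_l},\qquad
h_j=\sum_{i=j}^le_i,\qquad
c_j=h_j^2-h_{j+1}^2,
\]
with $h_{l+1}=0$.
Then $\sum_je_j=\sum_jc_j=1$ and $c_j\leq2e_jh_j$.
The finite prior $\Pi=\sum_jc_j\Pi_{\phi_j}$ is carried by $\Lambda$.
By \eqref{thin}, its marginal density is $s^{\xx}m(\xx)F(\xx)$ and its Bayes rule is $q^*$, where
\[
F(\xx)=\sum_jc_j\chi_j^{\xx},
\qquad
q^*_{\xx}=\sum_j\frac{c_j\chi_j^{\xx}}{F(\xx)}\int q_{\chi_j\lambda}\,\pi(\dd\lambda\mid\xx).
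\]
Since $\chi_j$ is nondecreasing in $j$,
\begin{equation}\label{Flower}
F(\xx)\geq h_j^2\chi_j^{\xx}\qquad(2\leq j\leq l).
\end{equation}

For any rule $q$, put $\Delta(q)=\int s^{\xx}m(\xx)F(\xx)D(q^*_{\xx},q_{\xx})\dd\xx$.
Because $q^*_{\xx}$ is the posterior mean of $q_\lambda$ under $\Pi$, we have, in $[0,\infty]$,
\begin{equation}\label{decomp}
\int R(\lambda,q)\Pi(\dd\lambda)=\int R(\lambda,q^*)\Pi(\dd\lambda)+\Delta(q).
\end{equation}
The first term on the right is finite.
To see this, compare with the constant rule $q_{\lambda_0}$, where $\lambda_0(y)=(1+\|y\|)^{-d-1}$.
In both problems its loss at $\chi_j\lambda$ is at most
\[
\|t\|_\infty\Bigl\{\|\lambda_0\|_1+w\log^+(w\|k\|_\infty)+(d+1)\int\lambda(y)\log(1+\|y\|)\dd y\Bigr\}.
\]
This is integrable against $e^{-\ip{s\phi_j}{\lambda}}\pi(\dd\lambda)$ by (A2), since $\inf s\phi_j>0$ and $\bmu$ has mean $\alpha/|\alpha|$.

\medskip\noindent\emph{The difference of the Bayes risks.}
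Let
\[
C_{ij}(\lambda)=\int_{\{q_\lambda>0\}}\frac{(q_{\chi_i\lambda}-q_\lambda)(q_{\chi_j\lambda}-q_\lambda)}{q_\lambda}.
\]
For estimation, $C_{ij}=\ip{t\phi_i\phi_j}{\lambda}$.
For prediction, $C_{ij}=e^{\ip{t\phi_i\phi_j}{\lambda}}-1$, by the formula $\E h^{\yy}=e^{\ip{t(h-1)}{\lambda}}$.
The upper bound in \eqref{sandwich} and the Cauchy--Schwarz inequality under $\pi(\dd\lambda\mid\xx)$ give
\[
D(q^*_{\xx},q^0_{\xx})\leq\sum_{i,j}\frac{c_ic_j\chi_i^{\xx}\chi_j^{\xx}}{F(\xx)^2}\int C_{ij}(\lambda)\,\pi(\dd\lambda\mid\xx).
\]
Hence
\[
\Delta(q^0)\leq\sum_{i,j}\int\E_\lambda\biggl[\frac{c_ic_j\chi_i^{\xx}\chi_j^{\xx}}{F(\xx)}\biggr]C_{ij}(\lambda)\,\pi(\dd\lambda).
\]
Fix $i\leq j$ and put $z_i=\ip{s\phi_i}{\lambda}$.
Since $t\phi_j\leq2^{-j}s$ and $j\geq2$, we have $0\leq C_{ij}\leq2^{-j}z_ie^{z_i/4}$ in both problems.
By \eqref{Flower}, $F(\xx)\geq h_ih_j(\sqrt{\chi_i\chi_j})^{\xx}$.
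Also $\sqrt{\chi_i\chi_j}\leq1-\phi_i/2$.
Therefore
\[
\E_\lambda\biggl[\frac{c_ic_j\chi_i^{\xx}\chi_j^{\xx}}{F(\xx)}\biggr]
\leq4e_ie_j\,\E_\lambda(1-\phi_i/2)^{\xx}=4e_ie_j\,e^{-z_i/2}.
\]
By \eqref{hom}, $\int z_ie^{-z_i/4}\pi(\dd\lambda)=a4^{a+1}Z_i$.
Since $e_iZ_i=2^i/\Sigma_l$, we conclude that
\begin{equation}\label{gap}
\Delta(q^0)\leq\frac{8a\,4^{a+1}}{\Sigma_l}\sum_{i\leq j}e_j2^{i-j}\leq\frac{a\,4^{a+3}}{\Sigma_l}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Neither \eqref{decomp} nor \eqref{gap} uses $\Lambda$ or the divergence of the series.
Take $l=2$ and the constant $\phi_2=1/\{4(1+T)\}$.
Then $\Pi$ is equivalent to $\pi$, and $q^0$ has finite Bayes risk under $\Pi$.
This proves the first assertion of the lemma.

Now let $\Sigma_l\to\infty$, and suppose that $R(\lambda,q)\leq R(\lambda,q^0)$ on $\Lambda$.
By \eqref{decomp}, $\Delta(q)\leq\Delta(q^0)$ for every $l$.
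By \eqref{Flower}, $F(\xx)\geq\chi_2^{\xx}$.
The lower bound in \eqref{sandwich} and \eqref{gap} then give
\[
\int s^{\xx}m(\xx)\chi_2^{\xx}\biggl\{\int\Bigl(\sqrt{q_{\xx}}-\sqrt{q^0_{\xx}}\Bigr)^2\biggr\}\dd\xx
\leq2\Delta(q)+2\Delta(q^0)\leq\frac{a\,4^{a+4}}{\Sigma_l}.
\]
The left side does not depend on $l$, so it is zero.
Thus $q=q^0$ almost everywhere, and the two rules have the same risk function.
Hence $q^0$ is admissible on $\Lambda$.
\qed

\end{document}
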